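\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Near-Optimal Two-Sweep Controller for Linear Quadratic Problems on Bounded-Degree Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear quadratic state feedback for stabilizable networks of arbitrary linear subsystems on a tree of bounded degree, with low-rank coupling across each link and positive definite local weights. We construct a time-invariant controller that runs by two sweeps through the tree and is within a factor $1+\varepsilon$ of the centralized optimal cost from every initial state. For subsystems and couplings of bounded dimension, the total traffic on each link, and the memory and arithmetic at each node, are polynomial in $1/\varepsilon$ and polylogarithmic in the size and conditioning of the problem. Memory is essential: already on a path, a static gain may need traffic proportional to the network size to come within a constant factor of the optimum. The controller is designed centrally and implemented distributedly.
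\end{abstract}

\section{Introduction}
This paper concerns the resources needed to run Linear Quadratic (LQ) control on a large network. The Riccati equation delivers the optimal law
\[
u=Kx,
\]
and $K$ is typically dense. Applied directly on a path with $N$ nodes, it requires of the order of $N$ numbers to cross each link, and of the order of $N$ multiplications at each node, in every sample.

Heyden, Pates and Rantzer \cite{HPR} found a transportation model on a directed path for which the dense optimal law can be evaluated by two sweeps, each passing a single number between neighbors. Exact sparse implementations have since been obtained for particular transportation models on trees \cite{AP,HL}. These results use the algebra of the model at hand. They leave open whether control by sweeps is confined to a few solvable examples.

Three other lines of work bear on this question. The first truncates the optimal controller or response in space \cite{BPD,Shin,ZM}. The radius needed is governed by a decay rate, which deteriorates when the closed loop is slow, as it is in long transportation lines. The second gives sufficient conditions for the synthesis of controllers with the interconnection structure of the plant \cite{LCD}, without bounding the loss against the centralized optimum. The third, which is closest to this paper, approximates Riccati solutions by matrices with low-rank off-diagonal blocks, since these can be applied by sweeps. Rice and Verhaegen \cite{RV} developed this as a numerical design method for heterogeneous strings. Massei and Saluzzi \cite{MS} proved rank bounds in continuous time, when certain numerical ranges lie in the open left half-plane.

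Our main result is that two sweeps with short messages are enough for near-optimal state feedback on any tree of bounded degree with low-rank coupling. The subsystems may be heterogeneous, unstable, oscillatory or unactuated, and the conditioning of the problem enters only through its logarithm. We also show that no approximation of the gain $K$ can give this result. The controller has to be dynamic, even though the whole state is measured.

\subsection{Problem Formulation}
Consider a tree with $N\geq2$ nodes and maximum degree $\Delta$. Node $i$ has a state $x_i\in\mathbb R^{n_i}$, $n_i\geq1$, and an input $u_i$, which may be empty. Let $n$ be the total number of states and inputs. The dynamics and the cost are
\begin{gather}
x[t+1]=Ax[t]+Bu[t]+d[t],\label{eq:dyn}\\
J=\sum_{t=0}^\infty\sum_{i=1}^N\big(x_i[t]^TQ_ix_i[t]+u_i[t]^TR_iu_i[t]\big).\label{eq:cost}
\end{gather}
For $d=0$ and $x[0]=x_0$, the least cost over all input sequences is $x_0^TPx_0$, where $P$ solves the Riccati equation.

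Suppose that the rows and columns of a matrix are assigned to nodes. Removing a link divides the nodes in two, and so defines two off-diagonal blocks. The \emph{width} of the matrix is the largest rank of such a block, over all links. If only neighbors interact, through at most $c$ scalar signals in each direction, then $[A\ B]$ has width at most $c$. Other plants have small width too. A ring of such subsystems, with the sweeps running along a spanning path, has width at most $2c$, and adding a global coupling of rank $k$ raises the width by at most $k$.

We consider controllers of the form
\begin{equation}\label{eq:ctrl}
\begin{bmatrix}u[t]\\ w[t+1]\end{bmatrix}=\mathcal C\begin{bmatrix}x[t]\\ w[t]\end{bmatrix},\qquad w[0]=0,
\end{equation}
where node $i$ stores a part $w_i$ of the controller state. The width of the controller is the width of $\mathcal C$.

\subsection{Result Preview}
Width measures communication exactly. A controller of width $r$ can be run by one sweep from the leaves to a root and one sweep back, with messages
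\[
\text{message from $i$ to $j$}=f(x_i,\ w_i,\ \text{messages from the other neighbors of $i$})\in\mathbb R^r,
\]
where $f$ is linear. Conversely, any linear scheme for evaluating \eqref{eq:ctrl} must send at least $r$ scalars across some link. The count includes everything that a link relays on behalf of other nodes.

We will show that a plant of width $c$ has a $(1+\varepsilon)$-optimal controller whose width is $c/\varepsilon^2$ up to logarithmic factors, and which has $O(\log N)$ states for each state of the plant. Thus a network that can be simulated by sweeps with short messages can also be controlled by them.

\section{Results}\label{sec:results}
The bounds are stated in terms of the width of the plant and a single conditioning parameter.

\begin{assumption}\label{as:main}
The pair $(A,B)$ is stabilizable and $[A\ B]$ has width at most $c$, where $c\geq1$. The number $\kappa\geq2$ satisfies
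\[
\kappa^{-1}I\preceq Q_i\preceq\kappa I,\qquad \kappa^{-1}I\preceq R_i\preceq\kappa I,\qquad \|[A\ B]\|\leq\kappa,\qquad\|P\|\leq\kappa .
\]
\end{assumption}

Every stabilizable plant with positive definite weights satisfies the assumption for some $c$ and $\kappa$. We do not require $\kappa$ to stay bounded as the network grows.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold and let $0<\varepsilon\leq1$. There is a controller \eqref{eq:ctrl} with the following properties, where the implied constants depend only on $\Delta$.
\begin{enumerate}[(i)]
\item The closed loop is internally stable. For $d=0$ and every $x_0$,
\[
J\leq(1+\varepsilon)\,x_0^TPx_0 .
\]
\item The controller has width
\[
r=O\big(c\,\varepsilon^{-2}\log^4N\,\log^3(n\kappa/\varepsilon)\big).
\]
\item Node $i$ stores $O(n_i\log N)$ controller states.
\end{enumerate}
The controller is constructed by Algorithm~\ref{alg:synth} and run by Algorithm~\ref{alg:run}.
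\end{theorem}

The next theorem shows that the controller states cannot be removed, and that the width must depend on both $1/\varepsilon$ and $\log\kappa$.

\begin{theorem}\label{thm:lower}
For every $\ell\geq2$ there is a plant of width one, on a path with $N=2\ell+1$ scalar nodes, for which the following hold.
\begin{enumerate}[(i)]
\item There are weights satisfying Assumption~\ref{as:main} with $\kappa=2\ell^5$ such that every static gain of width $r$ has
\[
\sup_{x_0\neq0}\frac{J}{x_0^TPx_0}\geq\frac{\ell}{4r+12}.
\]
\item Let $0<\varepsilon\leq1$ and $\ell\geq\varepsilon^{-2}$. There are weights satisfying Assumption~\ref{as:main} with $\log\kappa=O(\varepsilon\ell)$ such that every controller \eqref{eq:ctrl} with property (i) of Theorem~\ref{thm:main} has width at least $\ell-1=\Omega(\varepsilon^{-1}\log\kappa)$.
\end{enumerate}
\end{theorem}

Both theorems are proved in the appendix, and Section~\ref{sec:idea} outlines the proof of Theorem~\ref{thm:main}.

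\begin{remark}
If $d$ is white noise with any covariance $W$, then by superposition the controller in Theorem~\ref{thm:main} has average cost at most $(1+\varepsilon)\tr(PW)$. It is therefore also near-optimal in the $H_2$ sense.
\end{remark}

\begin{remark}
Semidefinite weights, such as those of \cite{HPR}, can be handled by adding $\omega I$ to them, with $0<\omega\leq1$. The guarantee then has an additive term. The cost is at most $(1+\varepsilon)(\bar J+\omega\|(\bar x,\bar u)\|^2)$ for every competing square summable trajectory $(\bar x,\bar u)$ of cost $\bar J$. The width grows polylogarithmically in $1/\omega$.
\end{remark}

\begin{algo}[Construction of the controller]\label{alg:synth}\leavevmode
\begin{enumerate}
\item Form the relaxed network \eqref{eq:relaxed}, in which each node treats the signals from its neighbors as inputs of its own.
\item Cut the tree at a link into two parts of comparable size, and repeat until only single nodes remain. The subtrees that occur, including the whole tree, are called \emph{clusters}.
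\item For each cluster $S$, from the smallest to the largest:
\begin{enumerate}[(a)]
\item If $S$ is a node, solve its LQ problem. Otherwise solve the LQ problem of making its two parts agree on the link between them (Lemma~\ref{lem:units}).
\item Unless $S$ is the whole tree, place a filter $F_S$ in front of its remaining inputs, so that it is driven by a short command $\xi_S$ (Lemma~\ref{lem:compress}).
\end{enumerate}
\item Collect the equations \eqref{eq:hier} into the matrix $\mathcal C$. Compute the local matrices $O_{ji}$ and $H_{ij}$ of Lemma~\ref{lem:sweep} for $\mathcal C$.
\end{enumerate}
\end{algo}

\begin{algo}[One sample of the controller]\label{alg:run}
Fix a root, and let $v_i=(x_i[t],w_i[t])$. The message from node $i$ to a neighbor $j$ is
\[
\sigma_{ji}=O_{ji}\big(v_i,(\sigma_{ik})_{k\neq j}\big)\in\mathbb R^r,
\]
where $k$ runs over the neighbors of $i$.
\begin{enumerate}
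\item First sweep: starting from the leaves, each node sends its message to its parent.
\item Second sweep: starting from the root, each node sends its messages to its children.
\item Each node sets $(u_i[t],w_i[t+1])=\mathcal C_{ii}v_i+\sum_jH_{ij}\sigma_{ij}$.
\end{enumerate}
\end{algo}

\section{Implementation}

\subsection{Algorithms 1 and 2, and the Control Law}
In the coordinates where $Q_i$ and $R_i$ are identity matrices, the control law from Algorithm~\ref{alg:synth} reads
\begin{equation}\label{eq:hier}
\begin{aligned}
w_S[t+1]&=\rho\big(A_Sw_S[t]+B_S\xi_S[t]\big), & \eta_S&=C_Sw_S+D_S\xi_S,\\
(\xi_{S'},\xi_{S''})&=K_S(\zeta_{S'},\zeta_{S''})+M_S\eta_S, & u_i&=K_ix_i+M_i\eta_{\{i\}} .
\end{aligned}
\end{equation}
The first line is the filter of the cluster $S$, with state $w_S$ and a constant $\rho$ slightly below one. The whole tree has no filter, and its $\eta_S$ is zero. In the second line, $S'$ and $S''$ are the two parts of $S$. The vector $\zeta_S$ collects the plant states in $S$ and the states of the filters of all clusters contained in $S$.

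No node has to act as the coordinator of a cluster. The states $w_S$ are spread over the nodes of $S$, and Algorithm~\ref{alg:run} evaluates all levels of \eqref{eq:hier} in the same two sweeps. On a path, the sweeps are independent of each other, as they are in \cite{HPR}.

Node $i$ stores $O\big((n_i\log N+\dim u_i+r)^2\big)$ coefficients and uses as many operations per sample. For subsystems of bounded size, with $c$ and $\varepsilon$ fixed and $\kappa$ polynomial in $N$, every local resource is thus polylogarithmic in $N$. As in \cite{HPR}, the sweeps must finish within one sample. In contrast to \cite{HPR}, the design stage is centralized, since the largest clusters involve matrix equations of order up to $n$.

\subsection{Feed-Forward of Planned Disturbances}
Forecasts can be kept at the nodes that make them. Their length affects the traffic only through logarithms.

\begin{corollary}\label{cor:ff}
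Let Assumption~\ref{as:main} hold, let $0<\varepsilon\leq1$ and let $H\geq1$. Suppose that $d[t]=0$ for $t\geq H$, and that node $i$ knows $d_i[0],\dots,d_i[H-1]$. There is a stabilizing controller, with these values loaded into local registers, whose cost is at most $1+\varepsilon$ times the optimal cost for every $x_0$ and $d$. It has width
\[
O\big(c\,\varepsilon^{-2}\log^4N\,\log^3(n\kappa H/\varepsilon)\big)
\]
and $O(n_iH\log N)$ states at node $i$.
\end{corollary}

The proof treats the registers as part of the plant. A revised forecast is then a local disturbance to a register, so operation with a receding horizon needs no redesign and no further messages.

\section{An Example}\label{sec:example}
Theorem~\ref{thm:lower} uses two transportation lines of length $\ell$ that deliver to a common node $s$:
\begin{equation}\label{eq:lines}
a_k[t+1]=a_{k+1}[t],\qquad b_k[t+1]=b_{k+1}[t]+u_k[t],\qquad s[t+1]=a_1[t]+b_1[t].
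\end{equation}
Here $1\leq k\leq\ell$ and $a_{\ell+1}=b_{\ell+1}=u_\ell=0$. The nodes form the path $a_\ell,\dots,a_1,s,b_1,\dots,b_\ell$, and $u_k$ belongs to the node $b_k$. The stage cost is
\[
s^2+\sum_{k=1}^{\ell-1}u_k^2/g_k+\omega\big(|a|^2+|b|^2\big),
\]
with $g_k>0$ and a small $\omega>0$. For $0\leq k<\ell$ we have
\begin{equation}\label{eq:parcel}
s[k+1]=a_{k+1}[0]+b_{k+1}[0]+\sum_{j=1}^ku_j[k-j].
\end{equation}
So a shortage at $a_{k+1}$ can be made up by the $k$ producers that the matching parcel on the other line has yet to pass. The optimal gain shares the work between all of them. For this, each producer must hear about a different node on the opposite line in every sample.

With $g_k=1$ and the $\omega$ of Theorem~\ref{thm:lower}-(i), a static gain needs $\Omega(N)$ scalars on some link to get within a factor of two of the optimum. By Theorem~\ref{thm:main}, a dynamic controller does so with $O(\log^7N)$ scalars per link and $O(\log N)$ states per node.

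\section{Proof Idea}\label{sec:idea}
Let $z$ denote the unit delay. A transfer matrix $G$ is \emph{stable} if it is rational with no poles in $|z|\leq1$, and its \emph{degree} is its McMillan degree. Let $T_G$ be its action on square summable sequences on $t\geq0$, and put
\[
X(G)=T_GT_G^* .
\]
When $X(G)$ is invertible, the least input energy that produces the output $p$ is $\langle p,X(G)^{-1}p\rangle$.

Consider first the line $b$ in \eqref{eq:lines}, with $g_k=1$. The map from $u$ to $b_1$ is $G=[z\ \ z^2\ \cdots\ z^{\ell-1}]$, and $X(G)$ is diagonal with entries $0,1,2,\dots,\ell-1,\ell-1,\dots$. Divide the producers into consecutive groups whose end points grow by factors of about $1+\delta$. Drive a group $I$ with largest index $k$ by one command $\xi$, through
\[
u_j[t]=|I|^{-1/2}\xi[t-(k-j)],\qquad j\in I .
\]
The command travels along with the parcel, and it contributes $|I|^{1/2}\xi[t-k]$ to the output at the cost $\|\xi\|^2$. The operator $X$ of the new system is a staircase approximation of the old one. Hence $O(\delta^{-1}\log\ell)$ commands can produce every output with at most $1+\delta$ times the least energy. The delays in this filter are the memory that a static gain lacks.

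The central step is to show that the same is possible for every stable $G$ with few outputs and well-conditioned $X(G)$. We multiply $G$ by a constant matrix $\Xi$ of scaled random signs, with few columns, and prove that $X(G\Xi)$ is close to $X(G)$. The difficulty is that the same signs are used at all times, so there is no averaging over time. Lemma~\ref{lem:variance} overcomes this by bounding the relevant variance by the logarithm of a condition number. The matrix $\Xi$ has a large norm and cannot be used as the filter. However, Leech's theorem replaces it by a causal contraction $F$ with $GF=G\Xi$.

This identity is what allows the step to be repeated. The filter adds states, but they cannot be seen from the boundary of the cluster, where it acts as the constant $\Xi$. A controlled cluster therefore presents a model whose order is at most its number of \emph{plant} states, however many filters it contains. Each of the $O(\log N)$ levels of clusters adds $O(n)$ states in total and loses a factor $1+\delta$.

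Several ingredients are borrowed. The recursive splitting resembles divide-and-conquer Riccati solvers \cite{KKM,MS}. Random sparsification has been used for actuator scheduling \cite{SOJ}. The determinant estimate in Lemma~\ref{lem:variance} is akin to the bound on online leverage scores in \cite{CMP}.

\section{Conclusions and Future Work}
The two-sweep architecture of \cite{HPR} gives near-optimal state feedback for all stabilizable LQ problems with positive definite local weights and low-rank coupling on a bounded-degree tree. The local resources depend polylogarithmically on the size and conditioning of the problem, provided that the controller is allowed some memory.

We have not optimized the constants or the powers of the logarithms, and we count real scalars in exact arithmetic. There is also a gap between $\varepsilon^{-2}$ in Theorem~\ref{thm:main} and $\varepsilon^{-1}$ in Theorem~\ref{thm:lower}. Output feedback and a distributed design stage are natural next questions.

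\appendix
\section{Appendix}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of a sequence or an operator, and $\|\cdot\|_F$ for the Frobenius norm. Square summable sequences are identified with functions in the Hardy space $H^2$. We use three published results.

\begin{enumerate}[(F1)]
\item \emph{Rational Leech theorem} \cite[Theorem 1.2]{FHK}. If $G$ and $G'$ are stable and $X(G')\preceq X(G)$, then $G'=GF$ for a stable $F$ with $\|F\|_\infty\leq1$, whose degree is at most that of $[G\ G']$.
\item \emph{Reproducing kernel thesis} \cite{Bonsall}, \cite[Theorem 1.1]{Treil}. Let $\Gamma f=(\sum_kh_{j+k}f_k)_{j\geq0}$ be a Hankel operator on scalar $H^2$, with entries $h_j$ in a Hilbert space. Let $k_\alpha(z)=(1-|\alpha|^2)^{1/2}/(1-\bar\alpha z)$. Then $\|\Gamma\|^2\leq4e\sup_{|\alpha|<1}\|\Gamma k_\alpha\|^2$.
\item \emph{Matrix concentration} \cite[Theorems 1.5 and 1.1]{Tropp}. Let $W_j$ be $d_1\times d_2$ matrices with $\|\sum W_jW_j^*\|\leq v$ and $\|\sum W_j^*W_j\|\leq v$, and let $\epsilon_j$ be independent random signs. Then
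\[
\Pr\Big(\big\|\textstyle\sum_j\epsilon_jW_j\big\|^2\geq R\Big)\leq(d_1+d_2)e^{-R/(2v)} .
\]
Further, let $0<\tau\leq1$, and take $m$ independent copies of a positive semidefinite $d_1\times d_1$ random matrix with norm at most $R$ and mean between $(1-\tau/2)I$ and $I$. Their average lies between $(1-\tau)I$ and $(1+\tau)I$ with probability at least $1-2d_1e^{-m\tau^2/(16R)}$.
\end{enumerate}

We begin with the connection between width and sweeps. It is known from the theory of quasiseparable matrices on trees \cite{GCD}. We include the proof since we need the norm bounds.

\begin{lemma}\label{lem:sweep}
Let $M$ have width at most $c$. There are matrices $O_{ji}$ and $H_{ij}$, indexed by ordered pairs of neighbors, with $\|O_{ji}\|\leq1$ and $\|H_{ij}\|\leq\|M\|$, such that for every $v$ the recursion
\[
\sigma_{ji}=O_{ji}\big(v_i,(\sigma_{ik})_{k\neq j}\big)\in\mathbb R^c
\]
gives $(Mv)_i=M_{ii}v_i+\sum_jH_{ij}\sigma_{ij}$ and $|\sigma_{ij}|\leq|v|$.
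\end{lemma}
\begin{proof}
Let $V_{ij}$ be the set of nodes on the side of $j$ of the link $\{i,j\}$. Consider the block of $M$ with columns in $V_{ij}$ and rows outside it. Let the rows of $U_{ij}$ be an orthonormal basis of its row space, padded with zero rows to a total of $c$. Put $\sigma_{ij}=U_{ij}v_{V_{ij}}$ and $H_{ij}=M_{i,V_{ij}}U_{ij}^T$. The formula for $Mv$ and the bounds on $\sigma_{ij}$ and $H_{ij}$ follow.

The set $V_{ji}$ consists of $i$ and the sets $V_{ik}$ with $k\neq j$. A row of $M$ outside $V_{ji}$ is also outside $V_{ik}$, so the rows of $U_{ji}$, restricted to $V_{ik}$, lie in the row space of $U_{ik}$. With $D=\operatorname{diag}(I,(U_{ik})_{k\neq j})$ this gives $U_{ji}=U_{ji}D^TD$. Take $O_{ji}=U_{ji}D^T$.
\end{proof}

Next comes the variance estimate needed to reduce the number of inputs of a system.

\begin{lemma}\label{lem:variance}
Let $Z$ be a square matrix of order $k>b$, with $\|Z\|\leq1$, spectral radius less than one and $\rank(I-ZZ^*)\leq b$. Let $X\succ0$ have condition number at most $\chi$, and suppose that $X-ZXZ^*=gg^*$ for a matrix $g$. Then every scalar $f\in H^2$ satisfies
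\[
\|X^{-1/2}f(Z)g\|_F^2\leq4e\,b(1+\log\chi)\,\|f\|^2 .
\]
\end{lemma}
\begin{proof}
Let $Y=X^{-1/2}ZX^{1/2}$ and $\hat g=X^{-1/2}g$. Then $I-YY^*=\hat g\hat g^*$, so $Y$ is a contraction, and the quantity to be bounded is $\|f(Y)\hat g\|_F^2$. Put $D=(I-Y^*Y)^{1/2}$. Since $Y^j\to0$,
\[
\|f(Y)\hat g\|_F^2=\sum_{j\geq0}\|DY^jf(Y)\hat g\|_F^2=\|\Gamma f\|^2,
\]
where $\Gamma$ is the Hankel operator with entries $h_j=DY^j\hat g$. By (F2), it is enough to show that $\|k_\alpha(Y)\hat g\|_F^2\leq b(1+\log\chi)$ for $|\alpha|<1$.

Let $\varphi(z)=(z-\alpha)/(1-\bar\alpha z)$. Multiplying out shows that every contraction $T$ satisfies
\[
I-\varphi(T)\varphi(T)^*=k_\alpha(T)(I-TT^*)k_\alpha(T)^* .
\]
With $T=Z$, we see that the $k-b$ largest singular values of $\varphi(Z)$ equal one. With $T=Y$, we see that the singular values $s_1\geq\dots\geq s_k$ of $\varphi(Y)$ satisfy
\[
\|k_\alpha(Y)\hat g\|_F^2=\sum_{j=1}^k(1-s_j^2).
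\]
The product of the $k-b$ largest singular values of a matrix is the norm of its $(k-b)$th exterior power. The condition number of this exterior power of $X^{1/2}$ is the product of the $b$ largest eigenvalues of $X^{1/2}$ divided by the product of the $b$ smallest, and so it is at most $\chi^{b/2}$. As $\varphi(Z)=X^{1/2}\varphi(Y)X^{-1/2}$, it follows that $s_1\cdots s_{k-b}\geq\chi^{-b/2}$. Using $1-s^2\leq-\log s^2$,
\[
\sum_{j=1}^k(1-s_j^2)\leq b-\sum_{j=1}^{k-b}\log s_j^2\leq b+b\log\chi. \qedhere
\]
\end{proof}

We can now construct the filters.

\begin{lemma}\label{lem:compress}
There is an absolute constant $C$ such that the following holds. Let $G$ be a real stable $b\times q$ transfer matrix of degree at most $\nu$, where $\nu\geq1$. Suppose that $aI\preceq X(G)\preceq a\chi I$ with $a>0$. Let $0<\delta\leq1$ and
\[
m\geq C\,b\,\delta^{-2}\log^3(2bq\nu\chi/\delta).
\]
Then there are a real constant $q\times m$ matrix $\Xi$ and a real stable $q\times m$ transfer matrix $F$ of degree at most $2\nu$ such that
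\[
GF=G\Xi,\qquad\|F\|_\infty\leq1,\qquad X(G\Xi)\succeq(1+\delta)^{-1}X(G).
\]
\end{lemma}
\begin{proof}
Let $\tau=\delta/8$ and $\ell=\lceil4\chi\rceil$.

\emph{A basis in which $X(G)$ is banded.}
Take a stable realization of $G$ of order $\nu$, with eigenvalues $a_1,\dots,a_\nu$, and put
\[
\psi(z)=\prod_j(1-a_jz),\qquad \beta(z)=z\prod_j\frac{z-\bar a_j}{1-a_jz}.
\]
The space $\mathcal K_1=H^2\ominus\beta H^2$ consists of the functions $p/\psi$, with $p$ a polynomial of degree at most $\nu$. It contains the entries of $G$. Likewise $\mathcal K_1\oplus\beta\mathcal K_1=H^2\ominus\beta^2H^2$ consists of the functions $p/\psi^2$ with $\deg p\leq2\nu+1$, so it contains all products of two elements of $\mathcal K_1$.

Multiplication by $G$ commutes with multiplication by $\beta$. In the orthogonal decomposition $H^2=\bigoplus_{j\geq0}\beta^j\mathcal K_1$, the operator $T_G$ is therefore block Toeplitz and block lower bidiagonal. Hence $X(G)$ is block tridiagonal, and its blocks are constant along the diagonals, except for the first diagonal block. The same holds for $X(G\Xi)$, for every constant $\Xi$.

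\emph{Approximation on the first $\ell+1$ blocks.}
Let $\mathcal K=H^2\ominus\beta^{\ell+1}H^2$, which has dimension $k=(\nu+1)(\ell+1)$, and let $\Pi$ be the orthogonal projection onto $\mathcal K^b$. Let $X_0$ and $Z$ be the compressions to $\mathcal K^b$ of $X(G)$ and of multiplication by $z$. The columns $g_1,\dots,g_q$ of $G$ are vectors in $\mathcal K^b$, which we collect in a matrix $g$.

The orthogonal complement of $\mathcal K^b$ is invariant under multiplication by $z$. Thus $\Pi(fg_j)=f(Z)g_j$, and $I-ZZ^*$ is the compression of the projection onto the constants, which has rank $b$. The eigenvalues of $Z$ are the zeros of $\beta$. Finally $X_0=\sum_{t\geq0}Z^tgg^*Z^{*t}$, so $X_0-ZX_0Z^*=gg^*$, and Lemma~\ref{lem:variance} applies.

Define $W_j:\mathcal K\to\mathcal K^b$ by $W_jf=X_0^{-1/2}\Pi(fg_j)$. Since $\Pi(fg_j)=0$ for $f\perp\mathcal K$, we get
\[
\sum_jW_jW_j^*=I,\qquad\Big\|\sum_jW_j^*W_j\Big\|\leq v:=4e\,b(1+\log\chi).
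\]
For $\epsilon\in\{\pm1\}^q$ put $W(\epsilon)=\sum_j\epsilon_jW_j$. Then $\|W(\epsilon)\|^2\leq q$, and $W(\epsilon)W(\epsilon)^*$ has mean $I$ for random signs. Let $R=2v\log(4bkq/\tau)$. By (F3), the event $\|W(\epsilon)\|^2>R$ has probability at most $\tau/(2q)$. Replace $\epsilon$ by zero on this event. The mean then lies between $(1-\tau/2)I$ and $I$.

Let the columns of $\Xi_0$ be $m$ independent copies of $\epsilon/\sqrt m$. The compression of $X(G\Xi_0)$, multiplied on both sides by $X_0^{-1/2}$, is the average of the $m$ matrices $W(\epsilon)W(\epsilon)^*$. For $C$ large enough we have $m\geq16R\tau^{-2}\log(4bk)$. By (F3), with probability at least $1/2$ the compression of $X(G\Xi_0)$ lies between $(1-\tau)X_0$ and $(1+\tau)X_0$. Fix such a $\Xi_0$.

\emph{Approximation on all blocks.}
Let $\Omega$ be either $X(G\Xi_0)-(1+\tau)X(G)$ or $(1-\tau)X(G)-X(G\Xi_0)$. Its compression to the first $\ell+1$ blocks is negative semidefinite and has norm at most $2\tau a\chi$. By the Toeplitz structure, the same holds for its compression to any $\ell$ or fewer consecutive blocks. In particular, its block off-diagonal part $\Omega_{\rm off}$ has norm at most $4\tau a\chi$.

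Deleting every $\ell$th pair of off-diagonal blocks from $\Omega$ leaves a direct sum of such compressions, which is negative semidefinite. Averaging over the $\ell$ ways of doing so gives $\Omega-\Omega_{\rm off}/\ell\preceq0$. Hence $\Omega\preceq\tau aI\preceq\tau X(G)$, and
\[
(1-2\tau)X(G)\preceq X(G\Xi_0)\preceq(1+2\tau)X(G).
\]

\emph{The filter.}
With $\Xi=(1+2\tau)^{-1/2}\Xi_0$ we have $(1+\delta)^{-1}X(G)\preceq X(G\Xi)\preceq X(G)$. The degree of $[G\ \ G\Xi]$ is at most $\nu$, so (F1) gives a stable contraction $F_0$ of degree at most $\nu$ with $GF_0=G\Xi$. To get real coefficients, take $F(z)=\frac12\big(F_0(z)+\overline{F_0(\bar z)}\big)$.
\end{proof}

\paragraph{The relaxed network.}
We now prepare the plant for the recursion. Rescaling $x_i$ and $u_i$ by $Q_i^{1/2}$ and $R_i^{1/2}$ does not change any width, and replaces $\kappa$ by at most $\kappa^2$. So we assume that $Q_i=I$ and $R_i=I$. We may also assume that $c\leq n$. Put
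\[
\theta=\frac{\varepsilon}{16\kappa},\qquad\rho=(1+\theta)^{-1/2},\qquad\mu=\Big(\frac{\varepsilon}{16N}\Big)^{1/2},\qquad\gamma=\frac{\varepsilon^{3/2}\mu}{1024\,\kappa^2N^2}.
\]

To obtain a stability margin, we design for the plant $[\tilde A\ \tilde B]=[A\ B]/\rho$. Let $K$ be the optimal gain for $(A,B)$, and let $V=I+K^TK\succeq P/\kappa$ and $P'=(1+2\theta\kappa)P\preceq2P$. Then
\[
(\tilde A+\tilde BK)^TP'(\tilde A+\tilde BK)+V=(1+\theta)(1+2\theta\kappa)(P-V)+V\preceq P'+\theta P'-2\theta\kappa V\preceq P'.
\]
So this plant has a trajectory from $x_0$ of cost at most $(1+\varepsilon/8)x_0^TPx_0$.

Apply Lemma~\ref{lem:sweep} to $[\tilde A\ \tilde B]$ with $v=\mu(x,u)$. We let node $i$ choose its incoming signals $\sigma_{ij}$ freely, and we give it a further \emph{slack} input $s_{ij}\in\mathbb R^{2c}$ for each neighbor $j$:
\begin{equation}\label{eq:relaxed}
\begin{aligned}
x_i[t+1]&=\tilde A_{ii}x_i[t]+\tilde B_{ii}u_i[t]+\mu^{-1}\sum_jH_{ij}\sigma_{ij}[t]+d_i[t],\\
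p_{ij}&=\Big(\sigma_{ij},\ O_{ji}\big(\mu x_i,\mu u_i,(\sigma_{ik})_{k\neq j}\big)\Big)+\gamma s_{ij}.
\end{aligned}
\end{equation}
The stage cost of the node is $|y_i|^2$, where $y_i=(x_i,u_i,(\sigma_{ij})_j,(s_{ij})_j)$. We call $p_{ij}$ a \emph{port signal}, and note that $|p_{ij}|^2\leq2|y_i|^2$. The link $\{i,j\}$ is \emph{balanced} if $p_{ij}$ equals $p_{ji}$ with its two halves exchanged.

A trajectory of $(\tilde A,\tilde B)$, together with its true messages and zero slacks, balances all links. There are fewer than $2N$ messages, so they raise the cost by a factor of at most $1+2N\mu^2=1+\varepsilon/8$. Thus from every $x_0$ there is a balanced trajectory $\bar y$ with
\begin{equation}\label{eq:compare}
\|\bar y\|^2\leq(1+\varepsilon/8)^2x_0^TPx_0 .
\end{equation}

Conversely, suppose that all links are balanced. Then each step of the recursion in Lemma~\ref{lem:sweep} holds with an error that is linear in the slacks and has norm at most $2\gamma|y|$. As $\|O_{ji}\|\leq1$, each $\sigma_{ij}$ is within $2N\gamma|y|$ of the true message. Since $\|H_{ij}\|\leq2\kappa$, there is a fixed matrix $E$ such that
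\begin{equation}\label{eq:error}
x[t+1]=\tilde Ax[t]+\tilde Bu[t]+Ey[t]+d[t],\qquad\|E\|\leq\frac{8\kappa N^2\gamma}{\mu}=\frac{\varepsilon^{3/2}}{128\kappa}.
\end{equation}

\paragraph{Controlled clusters.}
For a subtree $S$, let $n_S=\sum_{i\in S}n_i$, and let $p_S$ collect the port signals $p_{ij}$ with $i\in S$ and $j\notin S$. Consider a linear controller that generates all inputs of the relaxed nodes in $S$ from $x_S$, its own state, and an external \emph{command} $\xi$. Let $\zeta_S$ be the closed-loop state. We call the closed loop a \emph{unit for $S$ with loss $\lambda$} if there is a matrix $P_S\succeq0$ such that the following hold.
\begin{enumerate}[(a)]
\item The closed loop is internally stable. From the zero state, and for all $d_S$ and $\xi$, every link inside $S$ is balanced at all times.
\item The transfer matrix from $(d_S,\xi)$ to $p_S$ has degree at most $n_S$.
\item If $\zeta_S[0]=(x_0,0)$ and $d_S=0$, then $\|y_S\|^2\leq x_0^TP_Sx_0+\|\xi\|^2$.
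\item Let $\bar y$ be any square summable trajectory of the relaxed nodes in $S$, from $x_0$ and with $d_S=0$, that balances the links inside $S$. Then some command $\xi$ produces the same $p_S$ from $\zeta_S[0]=(x_0,0)$ and satisfies
\[
x_0^TP_Sx_0+\|\xi\|^2\leq\lambda\|\bar y\|^2 .
\]
\end{enumerate}
The state $(x_0,0)$ is reached from zero by the disturbance $d_S[-1]=x_0$, so (a) applies to the trajectories in (c) and (d).

The next lemma provides the three operations used in Algorithm~\ref{alg:synth}.

\begin{lemma}\label{lem:units}
The following hold.
\begin{enumerate}[(i)]
\item Each node has a unit with loss one and no controller states.
\item Let $S$ be the union of disjoint subtrees $S'$ and $S''$ joined by a link, which have units with loss $\lambda$. Then a static law
\[
(\xi_{S'},\xi_{S''})=K_S(\zeta_{S'},\zeta_{S''})+M_S\eta,
\]
with $M_S$ of full column rank, gives a unit for $S$ with command $\eta$ and loss $\lambda$.
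\item Let $S$ be a proper subtree that has a unit with command $\eta\in\mathbb R^q$ and loss $\lambda\leq2$. Let $\delta$ and $m$ be as in Lemma~\ref{lem:compress}, with $b=\dim p_S$, $\nu=n_S$ and $\chi=4\Delta/\gamma^2$. Then a filter $\eta=F_S\xi$ with at most $2n_S$ states gives a unit with command $\xi\in\mathbb R^m$ and loss $(1+\delta)\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:compare}, the relaxed node has a square summable trajectory from every state, so it is stabilizable. Let $P_{\{i\}}$ be its Riccati solution. Write its input as the optimal feedback plus $M\xi$, where the invertible matrix $M$ is chosen so that completion of squares gives
\[
|y_i[t]|^2+x_i[t+1]^TP_{\{i\}}x_i[t+1]=x_i[t]^TP_{\{i\}}x_i[t]+|\xi[t]|^2 .
\]
Square summable trajectories from $x_0$ correspond exactly to square summable commands. Summing over $t$ gives (c) and (d) with equality, while (a) and (b) are immediate.

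(ii) Let $\zeta=(\zeta_{S'},\zeta_{S''})$ and $\xi=(\xi_{S'},\xi_{S''})$. The direct sum of minimal realizations of the two transfer matrices in (b) is a stable model
\[
\pi[t+1]=\mathsf A\pi[t]+\mathsf B\xi[t]+\mathsf Ed_S[t]
\]
of order at most $n_S$. Let $\mathcal R$ be the subspace of states $\zeta$ that are reachable from zero using $d_S$ and $\xi$. By the Kalman decomposition there is a matrix $\Lambda$ such that, for trajectories in $\mathcal R$, the vector $\pi=\Lambda\zeta$ follows the model and reproduces the port signals. Balance on the joining link is then a constraint $\mathsf C\pi+\mathsf D\xi=0$.

Any square summable $p_{S'}$ can be produced in \eqref{eq:relaxed} by the boundary slacks alone, and hence, by (d), also by a command. Thus for $d_S=0$ and every $\pi[0]$, some square summable $\xi$ meets the constraint at all times. The least value of $\|\xi\|^2$ is a quadratic form $\pi[0]^T\mathsf P\pi[0]$, and it satisfies
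\[
\pi^T\mathsf P\pi=\min_{\xi:\ \mathsf C\pi+\mathsf D\xi=0}\ |\xi|^2+(\mathsf A\pi+\mathsf B\xi)^T\mathsf P(\mathsf A\pi+\mathsf B\xi).
\]
Let $\mathsf K\pi$ be the minimizer. Let the columns of $M_S$ be a basis of $\ker\mathsf D$ that is orthonormal for $I+\mathsf B^T\mathsf P\mathsf B$. The constraint holds exactly when $\xi=\mathsf K\pi+M_S\eta$ for some $\eta$, and the expression being minimized then equals $\pi^T\mathsf P\pi+|\eta|^2$.

For $\eta=0$ this identity shows that $\xi$ is square summable. Since $\mathsf A$ is stable, $\pi[t]\to0$, so $\mathsf A+\mathsf{BK}$ is stable. Hence the square summable $\xi$ that meet the constraint correspond exactly to the square summable $\eta$, and
\begin{equation}\label{eq:energy}
\|\xi\|^2=\pi[0]^T\mathsf P\pi[0]+\|\eta\|^2 .
\end{equation}

Set $K_S=\mathsf K\Lambda$. The feedback enters through $\xi$, so it leaves $\mathcal R$ invariant and does not change the stable dynamics on the quotient by $\mathcal R$. In $\mathcal R$, with zero inputs, $\xi=\mathsf K\pi$ tends to zero, and therefore so does $\zeta$. This proves stability. The joining link is balanced by construction, so (a) holds. The model with the feedback $\mathsf K$ realizes the map from $(d_S,\eta)$ to $p_S$, which gives (b).

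For $\zeta[0]=(x_0,0)$ we have $\pi[0]=\mathsf Ex_0$. Put
\[
P_S=\operatorname{diag}(P_{S'},P_{S''})+\mathsf E^T\mathsf P\mathsf E .
\]
Adding (c) for the two parts and using \eqref{eq:energy} gives (c) for $S$. For (d), apply (d) to the restrictions of $\bar y$ to $S'$ and $S''$. The resulting commands reproduce the port signals of $\bar y$, so they balance the joining link. They are therefore generated by some $\eta$, and \eqref{eq:energy} gives the required bound.

(iii) Let $G$ be the transfer matrix from $\eta$ to $p_S$. By (c) and $|p_S|^2\leq2\Delta|y_S|^2$, we have $X(G)\preceq2\Delta I$. Given a square summable $p$, apply (d) to the trajectory whose only nonzero components are the boundary slacks $p/\gamma$. This gives an $\eta$ with $T_G\eta=p$ and $\|\eta\|^2\leq2\|p\|^2/\gamma^2$. From $\|p\|^2=\langle\eta,T_G^*p\rangle$ we get $X(G)\succeq\frac12\gamma^2I$. So Lemma~\ref{lem:compress} applies, and we let $F_S$ be a minimal realization of its filter.

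Property (a) is kept because $F_S$ is stable, and (c) is kept because it is a contraction. If $[G_d\ \ G]$ is the transfer matrix in (b), then the new one is $[G_d\ \ GF_S]=[G_d\ \ G\Xi]$, whose degree is no larger. Finally, any $p=T_G\eta$ is produced by a command $\xi$ with
\[
\|\xi\|^2=\langle p,X(G\Xi)^{-1}p\rangle\leq(1+\delta)\langle p,X(G)^{-1}p\rangle\leq(1+\delta)\|\eta\|^2,
\]
which gives (d).
\end{proof}

It remains to spread each filter over the nodes of its cluster.

\begin{lemma}\label{lem:spread}
A real stable filter with $m$ inputs and degree at most $2n_S$ has a minimal realization $(A_S,B_S,C_S,D_S)$, with at most $2n_i$ states assigned to each node $i\in S$, in which $A_S$ has width at most $m+2$.
\end{lemma}
\begin{proof}
Take a minimal realization whose controllability Gramian is the identity, so that $[A_S\ B_S]$ has orthonormal rows. After an orthogonal change of coordinates, $A_S$ is upper Hessenberg. Split the states into a leading and a trailing group. The lower left block of $A_S$ has rank at most one.

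Complete $[A_S\ B_S]$ to an orthogonal matrix by adding $m$ rows, and partition it after the leading group. The two off-diagonal blocks of an orthogonal matrix with square diagonal blocks have the same rank, and here the lower one has rank at most $m+1$. So the upper right block of $A_S$ has rank at most $m+1$. It follows that both blocks between any interval of states and its complement have rank at most $m+2$.

Now assign the states consecutively to the nodes of $S$, listed in depth-first order. For each link in $S$, the states on one of its sides form an interval.
\end{proof}

With these lemmas in place we can prove the results of the paper.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Construction.}
A subtree with $k\geq2$ nodes has a link with at least $k/(2\Delta)$ nodes on each side, found by cutting off the largest branch at a centroid. Cutting recursively gives $L=O(\log N)$ levels of clusters. Each cut adds at most one boundary link to a cluster, so $\dim p_S\leq2cL$. Let
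\[
\delta=\frac{\varepsilon}{16L},\qquad m=\big\lceil C'cL^3\varepsilon^{-2}\log^3(n\kappa/\varepsilon)\big\rceil .
\]
Build units from the smallest clusters upwards, using Lemma~\ref{lem:units}-(i) or (ii), followed by (iii) for every cluster except the whole tree. All losses are at most $(1+\delta)^L\leq1+\varepsilon/8$. In each use of (iii) we have $q\leq\max(n+3c\Delta,2m)$, while $b$, $\nu$, $\chi$ and $1/\delta$ are bounded by polynomials in $n\kappa/\varepsilon$. So the condition on $m$ holds if $C'=C'(\Delta)$ is large enough.

Set the command of the final unit to zero, and let $\mathcal A$ be its state matrix. By (c), (d) and \eqref{eq:compare}, its response from $(x_0,0)$ satisfies
\begin{equation}\label{eq:virtual}
\|y\|^2\leq(1+\varepsilon/8)^3x_0^TPx_0\leq2\kappa|x_0|^2 .
\end{equation}
To obtain the controller, keep the law for $u$, discard the laws for the inputs $\sigma_{ij}$ and $s_{ij}$, and multiply the updates of the filter states by $\rho$. This is \eqref{eq:hier}.

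\emph{Stability and cost.}
Consider the auxiliary system
\[
\zeta[t+1]=\rho\mathcal A\zeta[t]+(\hat d[t],0),
\]
with the same output map $\zeta\mapsto y$ as the final unit. Its response $y^0$ from $(x_0,0)$ is that of the unit multiplied by $\rho^t$, so it satisfies \eqref{eq:virtual}. By \eqref{eq:virtual} and the Cauchy--Schwarz inequality, its transfer matrix $\Phi$ from $\hat d$ to $y$ satisfies
\[
\|\Phi\|_\infty\leq\Big(\frac{2\kappa}{1-\rho^2}\Big)^{1/2}\leq\frac{8\kappa}{\sqrt\varepsilon}.
\]
Its reachable subspace $\mathcal R$ is the same as that of the unit, so all links are balanced on $\mathcal R$.

The true closed loop differs from the auxiliary system only in the update of $x$. It is therefore obtained by a state feedback entering through $\hat d$, and by \eqref{eq:error} this feedback equals $\hat d=-\rho Ey$ on $\mathcal R$. The dynamics on the quotient by $\mathcal R$ are unchanged. On $\mathcal R$ the loop gain is at most $\|\Phi\|_\infty\|E\|\leq\varepsilon/16$, so $y$ and $\hat d$ are square summable and $\zeta[t]\to0$. Hence the closed loop is internally stable. From $(x_0,0)\in\mathcal R$ we get
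\[
J\leq\|y\|^2\leq\frac{\|y^0\|^2}{(1-\varepsilon/16)^2}\leq\frac{(1+\varepsilon/8)^3}{(1-\varepsilon/16)^2}\,x_0^TPx_0\leq(1+\varepsilon)x_0^TPx_0 .
\]

\emph{Memory and width.}
Realize the filters as in Lemma~\ref{lem:spread}. Node $i$ lies in at most $L$ clusters, so it stores at most $2n_iL$ states.

Fix a link and one of its sides. Set all plant and filter states on this side to zero, and let those on the other side be arbitrary. We must bound the dimension of the resulting set of inputs $u_i$ and updated filter states on the chosen side. Clusters are connected, so those that meet both sides contain both ends of the link, and there are at most $L$ of them. For each such cluster $S$, record the vector $(\xi_{S'},\xi_{S''})\in\mathbb R^{2m}$. Record also the components of $A_Sw_S$ on the chosen side, which lie in a fixed subspace of dimension at most $m+2$.

Every maximal cluster within the chosen side is a part of a cluster that meets both sides, so its command has been recorded. All states in such a cluster are zero. By \eqref{eq:hier}, the recorded data therefore determine, linearly, all inputs and updated states on the chosen side. The width is thus at most $(3m+2)L$, which is the stated bound. Algorithm~\ref{alg:run} is Lemma~\ref{lem:sweep} applied to $\mathcal C$.
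\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ff}]
Normalize the weights as before. Add to node $i$ a shift register holding $(d_i[t],\dots,d_i[t+H-1])$, with weight $\omega I$, where $\omega=\varepsilon/(3H(1+\kappa)^2)$. This does not change the width. By \eqref{eq:dyn}, every trajectory has $\|d\|\leq(1+\kappa)\sqrt J$, so the registers add at most $\omega H\|d\|^2\leq\varepsilon J/3$ to its cost.

Superposing the optimal responses to $x_0$ and to each $d[t]$ gives a trajectory with $J\leq\kappa(H+1)(|x_0|^2+\|d\|^2)$. The enlarged plant therefore satisfies Assumption~\ref{as:main} with a constant that is polynomial in $\kappa H/\varepsilon$. Apply Theorem~\ref{thm:main} with accuracy $\varepsilon/3$, and use $(1+\varepsilon/3)^2\leq1+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the plant \eqref{eq:lines}, for which $\|[A\ B]\|\leq2$. If $\omega\ell\leq1$, then the input $u=0$ shows that $\|P\|\leq3$. Let $G_k=1+g_1+\dots+g_k$. Suppose that $b[0]=0$ and $s[0]=0$. Choosing $u_j[k-j]=-g_ja_{k+1}[0]/G_k$ in \eqref{eq:parcel}, and all other inputs zero, gives
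\begin{equation}\label{eq:upper}
x_0^TPx_0\leq\sum_{k=0}^{\ell-1}a_{k+1}[0]^2\Big(\frac1{G_k}+2\omega\ell\Big).
\end{equation}

(i) Let $g_k=1$ and $\omega=1/(2\ell^5)$. Consider a gain $u=K_aa+K_bb+K_ss$ of width $r$, so that $\rank K_a\leq r$. Let $\lambda$ be the supremum in the theorem. We may assume that $\lambda\leq\ell$.

From a state with $a=-b$ and $s=0$, the input $u=0$ costs at most $2\omega\ell|b|^2$. The first input of the gain from this state is $(K_b-K_a)b$, so
\[
\|K_b-K_a\|^2\leq2\lambda\omega\ell\leq\ell^{-3}.
\]
Now start from $a_\ell=1$, with all other states zero. Then $\|b\|\leq\ell\|u\|\leq\ell\sqrt J$. Let $\Pi$ be the orthogonal projection onto the range of $[K_a\ K_s]$, so that $\tr\Pi\leq r+1$. Since $(I-\Pi)u=(I-\Pi)(K_b-K_a)b$, we have $\|(I-\Pi)u\|^2\leq J/\ell$. Moreover
\[
|u_j[t]|\leq\Pi_{jj}^{1/2}|u[t]|+|(I-\Pi)u[t]| .
\]
Insert this in \eqref{eq:parcel} with $k=\ell-1$, and apply the Cauchy--Schwarz inequality:
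\[
1\leq|s[\ell]|+\sum_{j=1}^{\ell-1}|u_j[\ell-1-j]|\leq\sqrt{(r+2)J}+\sqrt J .
\]
Hence $J\geq1/(2r+6)$. By \eqref{eq:upper} the optimal cost is at most $2/\ell$, and so $\lambda\geq\ell/(4r+12)$.

(ii) Choose the $g_k$ so that $G_k=(1+3\varepsilon)^k$, and let $\omega=\varepsilon/(4\ell G_{\ell-1})$. Assumption~\ref{as:main} holds with $\kappa=1/\omega$, and $\log\kappa\leq3\varepsilon\ell+\log(4\ell/\varepsilon)=O(\varepsilon\ell)$ since $\ell\geq\varepsilon^{-2}$.

If a controller has width less than $\ell-1$, then some nonzero initial state supported on $a_2,\dots,a_\ell$ gives $u[0]=0$. The term $j=k$ in \eqref{eq:parcel} then vanishes. The equations \eqref{eq:parcel} for different $k$ involve different variables, so the Cauchy--Schwarz inequality and \eqref{eq:upper} give
\[
J\geq\sum_{k=1}^{\ell-1}\frac{a_{k+1}[0]^2}{G_{k-1}}=(1+3\varepsilon)\sum_{k=1}^{\ell-1}\frac{a_{k+1}[0]^2}{G_k}\geq\frac{1+3\varepsilon}{1+\varepsilon/2}\,x_0^TPx_0>(1+\varepsilon)x_0^TPx_0. \qedhere
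\]
\end{proof}

\end{document}
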